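# Learning languages from positive data: the number of queries versus the length of the grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Kinber studied learning in the limit from positive data and a fixed number of queries. We let the number of queries depend on the target language $L$, and compare it with $K(L)$, the least prefix complexity of a grammar for $L$.

With counterexamples, a computable learner identifies every recursively enumerable (r.e.) language using at most $K(L)+1$ equivalence queries. Without counterexamples the cost is exponential. Every computable learner of all r.e. languages asks at least $2^{s/3-O(\log s)}$ queries on some $L$ with $K(L)\le s$, even if it mixes subset, superset and equivalence queries. If it does without subset queries, or without superset queries, then trying grammars one by one is essentially optimal.

The exponential cost disappears for indexed families of recursive languages: a computable learner identifies the $i$-th member with $O(\log i)$ yes/no subset queries. For learners that need not be computable, we prove that the worst-case number of subset queries spent on $m$ designated members of a countable class, while the whole class is learned, is either bounded or exactly $\lceil\log_2(m+1)\rceil$. For regular languages with $n$ states over $k\ge2$ letters, the optimal number of queries is $(k-1+o(1))\,n\log_2 n$.

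## 1. Introduction

In Gold's model [11], a learner reads all correct statements of a language and must converge to a grammar for it. In Angluin's model [2], a learner asks a teacher whether a language of its choice is a subset of the target, a superset of it, or equal to it. A negative answer may come with a counterexample. If it does not, the query is called *restricted*. Jain and Kinber [14] joined the two models and proposed the number of queries as a measure of the complexity of language learning. They compared the types of queries and counterexamples under a constant bound on this number. They also suggested indexed families, such as the regular languages, for further study.

A constant bound cannot measure the most familiar classes, since no constant suffices even for the regular languages. With no bound, the measure disappears. Counterexamples then add nothing, and all r.e. languages can be learned by asking about one grammar after another [14, Propositions 41 and 54]. That method spends about $2^s$ queries on a target with an $s$-bit grammar. We therefore ask:

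- Can the number of queries be made proportional to the length of the grammar?
- Are counterexamples needed for this?
- Which property of a class determines how fast the number of queries must grow?

The table gives the answers to the first two questions. Its entries are worst-case numbers of queries for targets with an $s$-bit description. In the last two rows the worst case is also taken over the class, and descriptions are indices in its enumeration.

| Class | Learner | With counterexamples | Restricted queries |
|---|---|---|---|
| all r.e. languages | computable | $s\pm O(\log s)$ | $2^{\Theta(s)}$ |
| an indexed family | computable | $\Theta(s)$ | $\Theta(s)$ |
| a countable class | arbitrary | $s\pm O(\log s)$ | $s\pm O(\log s)$ |

All lower bounds in the table allow the three types of queries to be mixed. The upper bounds in the last two rows use subset queries only. Thus counterexamples give an exponential saving for the r.e. languages, and the reason is computational: the saving vanishes if membership is uniformly decidable or if the learner need not be computable.

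Our upper bounds build on the halving method of Bārzdiņš and Freivalds [3], Littlestone [17] and Angluin [2]. Halving normally relies on counterexamples, and the work here is to do without them. For finite concept classes, Hayashi et al. [12] characterize learning with polynomially many queries, restricted ones included. Bshouty et al. [7] learn all Boolean circuits in randomized expected polynomial time from restricted subset and superset queries. Our main lower bound shows that this has no analogue for r.e. languages, even when positive data are supplied and only queries are counted. The use of a teacher to solve computational problems appears in [7] and in the work of Lange and Zilles [15].

Beros and de la Higuera [5] also measure the cost of learning against the index of the target, with other resources and teachers. Recent work on additional help in Gold's model concerns lists of conjectures [10], annotations on all examples [9], and membership queries for language generation [18]. It does not address the query bounds studied here.

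Sections 2 and 3 contain the definitions. Section 4 treats the r.e. languages. It gives the linear upper bound (Theorem 5) and our main result, the exponential lower bound (Theorem 6). The lower bound holds even if the learner may make finitely many errors in almost all conjectures.

Section 5 gives the computable learner for indexed families (Theorem 10). Section 6 drops computability. There, Kraft's inequality determines which nondecreasing bounds on subset queries are attainable for all countable classes (Corollary 15), and a condition on chains divides all countable classes into two kinds (Theorem 16). Section 7 determines the cost of the regular and context-free languages (Theorem 18 and Corollary 19).

## 2. Notation and preliminaries

We follow [19] for recursion theory. $N$ is the set of natural numbers, $\subset$ is proper inclusion, $\Delta$ is symmetric difference, and logarithms have base 2. We fix a computable pairing function and put $\mathrm{CYL}_i=\{\langle i,x\rangle\mid x\in N\}$. We fix an acceptable numbering $W_0,W_1,\ldots$ of the r.e. sets, and call $e$ a *grammar* for $W_e$. An *indexed family* is a sequence $L_0,L_1,\ldots$ for which "$x\in L_i$" is decidable uniformly in $x$ and $i$.

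A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. For a finite sequence $\sigma$, the set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$.

**Definition 1.** A *length function* is a function $\kappa:N\to N$ with $\sum_i2^{-\kappa(i)}\le1$.

$K(i)$ is the prefix complexity of $i$, that is, the length of a shortest program for $i$ on a fixed universal prefix machine. We use three standard facts [16].

- $K$ is a length function and is computably approximable from above.
- $K(i)\le\log i+O(\log\log i)$.
- If $f$ is recursive and $d$ is fixed, then $K(f(n,j))\le dn+2\log n+O(1)$ for all $n\ge1$ and $j\le 2^{dn}$.

For an r.e. language $L$, let $K(L)=\min\{K(e)\mid W_e=L\}$. Up to a logarithmic term, this is the bit length of the shortest grammar for $L$ in an optimal programming system.

If $p$ assigns weights to indices, then $p(V)$ denotes $\sum_{i\in V}p(i)$.

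## 3. Learning with queries

**Definition 2** (based on [14]). A *learner* reads a text for a target $L$. On each initial segment it may ask one query, and it then outputs a conjecture. The queries are:

(i) subset queries "$Q\subseteq L$?", with counterexamples in $Q-L$;

(ii) superset queries "$Q\supseteq L$?", with counterexamples in $L-Q$;

(iii) equivalence queries "$Q=L$?", with counterexamples in $Q\,\Delta\,L$.

Depending on the model, "no" comes with an arbitrary counterexample, with the least one, or with none.

A *computable learner* is an algorithm that presents its queries and conjectures by grammars. We take it to be total, since a long computation can be spread over later inputs. A *general learner* is an arbitrary function, and its queries and conjectures are arbitrary subsets of $N$.

**Definition 3** (based on [11,8,14]). Consider all runs of a learner $\mathbf M$ on texts for $L$ with correct answers.

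(a) $\mathbf M$ *identifies* $L$ if, in every run, it asks finitely many queries and converges to a grammar for $L$. For a general learner, we require that almost all conjectures equal $L$.

(b) $\mathbf M$ $\mathbf{Bc}^*$*-identifies* $L$ if, in every run, it asks finitely many queries and almost all its conjectures describe finite variants of $L$.

(c) $q_{\mathbf M}(L)$ is the supremum of the number of queries over all runs.

A learner identifies a class if it identifies each member.

A *history* is a finite data sequence together with answers to all queries asked while it is read. It is *correct for* $L$ if its data lie in $L$ and its answers, including any counterexamples, are permitted for the target $L$.

All our lower bounds use the following form of the locking sequence argument [6].

**Lemma 4.** *Let $H$ be a history of a general learner $\mathbf M$ that is correct for $L$. Let $Y$ be the union of the sets whose subset or equivalence queries were answered "yes" in $H$. Suppose that $\mathbf M$ asks no further query on any extension of $H$ by data from $L$.*

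*(a) If $\mathbf M$ identifies $L$, then there is a finite $F\subseteq L$ such that $\mathbf M$ identifies no $L'$ with $Y\cup F\subseteq L'\subset L$.*

*(b) If $\mathbf M$ $\mathbf{Bc}^*$-identifies $L$, then there is a finite $F\subseteq L$ such that $\mathbf M$ $\mathbf{Bc}^*$-identifies no $L'$ with $Y\cup F\subseteq L'\subseteq L$ and $L-L'$ infinite.*

**Proof.** Call a conjecture good if it describes $L$ in part (a), or a finite variant of $L$ in part (b). There is an extension $H'$ of $H$ by data from $L$ such that all further extensions by data from $L$ give good conjectures. Otherwise, alternately forcing a bad conjecture and appending the next element of $L$ would give a text on which $\mathbf M$ fails.

For each "no" in $H$, fix a counterexample $x$, taking the one that was supplied if there was one. Let $F$ consist of the data of $H'$ and all elements of $L$ that are at most one of these numbers $x$.

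Let $Y\cup F\subseteq L'\subseteq L$. Every "yes" in $H$ remains correct for $L'$, because $Y\subseteq L'\subseteq L$. Also $L'$ agrees with $L$ up to each $x$. So $x$ is still a counterexample, and it is still the least one if it was before. Hence $H'$ is correct for $L'$. On a text for $L'$ that continues $H'$, all later conjectures are good for $L$. Both parts follow. □

## 4. Counterexamples versus restricted queries for the r.e. languages

### 4.1. With counterexamples, linearly many queries suffice

A learner cannot decide which grammars agree with the counterexamples received so far. It can nevertheless halve an upper bound on their total weight.

**Theorem 5.** *There is a computable learner $\mathbf M$, using equivalence queries with arbitrary counterexamples, that identifies every r.e. language $L$ with $q_{\mathbf M}(L)\le K(L)+1$.*

**Proof.** Let $p(e)=2^{-K(e)}$. The learner keeps a finite set $P$ and a finitely supported rational function $\rho$ with $0\le\rho\le p$. Initially $P=\emptyset$ and $\rho=0$. For a finite set $X$, put
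$$\mu(X)=\sum_{e:\,X\subseteq W_e}\bigl(p(e)-\rho(e)\bigr).$$
This number is approximable from below, uniformly in $X$ and $\rho$.

Round $t$, for $t=0,1,\ldots$

(\* Invariants: $P\subseteq L$; $\rho(e)=0$ whenever $W_e=L$; and $\mu(P)\le2^{-t}$. \*)

1. Ask the equivalence query for the r.e. set $Q=\{x\mid\mu(P\cup\{x\})>2^{-t-1}\}$. If the answer is "yes", conjecture $Q$ forever.
2. Otherwise let $x$ be the counterexample. Wait until $x$ occurs in the text or is enumerated into $Q$. Exactly one of these happens.
3. If $x$ occurs in the text, add it to $P$.
4. If $x\in Q$, find finitely many $e$ with $P\cup\{x\}\subseteq W_e$, and rationals $0\le d(e)\le p(e)-\rho(e)$ whose sum exceeds $2^{-t-1}$. Add $d$ to $\rho$.

End round $t$.

In step 3 we have $x\notin Q$, so the new value of $\mu(P)$ is at most $2^{-t-1}$. In step 4 we have $x\notin L$, so no grammar for $L$ is affected, and $\mu(P)$ falls by more than $2^{-t-1}$. Thus the invariants are maintained. If round $t$ starts, they give $2^{-K(L)}\le\mu(P)\le2^{-t}$. Hence one of the rounds $0,\ldots,K(L)$ receives the answer "yes". □

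Section 7 shows that this bound is optimal up to $O(\log K(L))$ in the worst case.

### 4.2. Without counterexamples, exponentially many queries are necessary

Fewer than $2^{K(L)+1}$ restricted equivalence queries always suffice. For each binary string $w$, in order of length, ask about the set that equals $W_e$ if the prefix machine outputs $e$ on $w$, and is empty otherwise. We now show that an exponential cost cannot be avoided.

**Theorem 6.** *Let $\mathbf M$ be a computable learner that $\mathbf{Bc}^*$-identifies all r.e. languages using restricted subset, superset and equivalence queries. There is a constant $c$ such that the following hold for every $n\ge1$.*

*(a) Some r.e. language $L$ has $K(L)\le3n+2\log n+c$ and $q_{\mathbf M}(L)\ge2^n-1$.*

*(b) If $\mathbf M$ asks no superset queries, or asks no subset queries, then some r.e. language $L$ has $K(L)\le n+2\log n+c$ and $q_{\mathbf M}(L)\ge2^n-1$.*

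**Proof.** Put $r=2^n$ and $q=r-1$. We first make the positive data useless. For this we use an effective version of the tree of queries from the proof of [14, Theorem 37].

Let $a$ range over the strings over {yes, no} of length less than $q$. There are fewer than $2^q$ of them. Say that $a$ is *reached on* $\sigma$ if $\mathbf M$, reading $\sigma$ and receiving the answers $a$ to its first $|a|$ queries, asks one more query. In that case $a$ is reached on every extension of $\sigma$, with the same query.

Start with the empty sequence. Search for an extension on which a new string is reached, pass to that extension, and repeat. Only finitely many searches succeed, so there is a last sequence $\sigma^*$. It has the following property.

(†) A string that is not reached on $\sigma^*$ is not reached on any extension of $\sigma^*$.

Let $C=\mathrm{content}(\sigma^*)$. If $a$ is reached on $\sigma^*$, let $Q_a$ be the set queried after the answers $a$. Otherwise let $Q_a=\emptyset$. Although we cannot recognize $\sigma^*$, we can enumerate $C$ and the sets $Q_a$ uniformly in $n$ and $a$. Write $Q_{a,s}$ for the part of $Q_a$ enumerated by stage $s$.

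We will construct r.e. languages $L_1,\ldots,L_m$ containing $C$, where $m=rk$ for a suitable $k\ge1$. Let $Z=\bigcap_jL_j$. Call a query *lopsided* if its correct answer is "yes" for all the targets $L_j$, or for at most $k$ indices $j$.

**Claim 7.** *Suppose that the query belonging to each string reached on $\sigma^*$ is lopsided, and that $L_j-Z$ is finite for fewer than $k$ indices $j$. Then $q_{\mathbf M}(L_j)\ge q$ for some $j$.*

**Proof.** Run $\mathbf M$ on $\sigma^*$. Answer "yes" if that is correct for all $L_j$, and "no" otherwise. Stop after $q$ queries or at the end of $\sigma^*$.

Each answer is wrong for at most $k$ indices. So all answers are correct for at least $m-qk=k$ indices. Among these, choose $j$ with $L_j-Z$ infinite. Since $C\subseteq L_j$, the resulting history is correct for $L_j$.

Suppose that fewer than $q$ queries were asked. Then the string of answers is not reached on $\sigma^*$, so by (†) no extension produces another query. Every set with a positive answer to a subset or equivalence query lies in $Z$. By Lemma 4(b), there is a finite $F\subseteq L_j$ such that $\mathbf M$ does not $\mathbf{Bc}^*$-identify $Z\cup F$. This set is r.e., a contradiction. □

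We prove part (b) first. Take $k=1$ and $m=r$.

If $\mathbf M$ asks no superset queries, let $L_j=C\cup\{x\mid x\equiv j \pmod m\}$. A subset of two of these languages lies in $C$, and hence in all of them.

If $\mathbf M$ asks no subset queries, let $L_j=C\cup\{x\mid x\not\equiv j\pmod m\}$. A superset of two of these languages is $N$.

In both cases the languages are distinct and infinite, and $Z=C$ is finite. So Claim 7 applies. A grammar for $L_j$ can be computed from $n$ and $j\le2^n$, which gives (b).

For part (a), one family must resist both kinds of inclusion queries. Each number will initially belong to only $k$ languages, which handles subset queries. When a superset query threatens to separate the languages, we put the numbers that it still omits into all of them. The point is that these repairs use up only a small fraction of the numbers.

Take $k=r^2$ and $m=r^3$. Let $\mathcal S$ be the collection of $k$-element subsets of $\{1,\ldots,m\}$. Fix, effectively in $n$, a bijection $(t,S)\mapsto x_{t,S}$ from $N\times\mathcal S$ onto $N$. Enumerate a set $Z$ as follows.

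1. Enumerate $C$ into $Z$.
2. For every $t\in N$ and every string $a$, wait for a stage $s$ at which some $J\in\mathcal S$ satisfies
$$x_{t,S}\in Q_{a,s}\quad\text{for all }S\in\mathcal S\text{ with }S\cap J\ne\emptyset .$$
At the first such stage, choose one such $J$ and call it $J_{t,a}$. Enumerate into $Z$ all $x_{t,S}$, for this $t$, that are not in $Q_{a,s}$.

(\* Each pair $(t,a)$ acts at most once. It enumerates $x_{t,S}$ only if $S\cap J_{t,a}=\emptyset$. \*)

Define
$$L_j=Z\cup\{x_{t,S}\mid t\in N,\ j\in S\in\mathcal S\}.$$
A number outside $Z$ belongs to $L_j$ for exactly $k<m$ indices $j$. So $Z=\bigcap_jL_j$, in agreement with the earlier notation.

**Claim 8.** *Every subset, superset or equivalence query about a set $Q_a$ is lopsided.*

**Proof.** If $Q_a\subseteq Z$, then $Q_a\subseteq L_j$ for all $j$. Otherwise $Q_a\subseteq L_j$ for at most $k$ indices.

Next suppose that $L_j\subseteq Q_a$ for all $j$ in some $J\in\mathcal S$. Then $Z\subseteq Q_a$. Fix $t$. The finitely many $x_{t,S}$ with $S\cap J\ne\emptyset$ all enter $Q_a$, so the pair $(t,a)$ acts. Consequently every $x_{t,S}$ lies in $Q_a\cup Z=Q_a$. Since $t$ was arbitrary, $Q_a=N$. Thus $L_j\subseteq Q_a$ for all $j$.

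Finally, if $Q_a=L_j$ for more than $k$ indices, then the two preceding cases give $Q_a=L_j$ for all $j$. □

**Claim 9.** *$L_j-Z$ is finite for fewer than $k$ indices $j$.*

**Proof.** Suppose that $L_j-Z$ is finite for all $j$ in some $J\in\mathcal S$. Choose $t$ so large that no $x_{t,S}$ lies in $C$, or in $L_j-Z$ for any $j\in J$. If $S$ meets $J$, then $x_{t,S}$ was enumerated into $Z$ in step 2. Hence every $S\in\mathcal S$ is disjoint from $J$ or from one of the sets $J_{t,a}$. Together with $J$, there are at most $2^q$ such sets.

The fraction of $\mathcal S$ that is disjoint from a fixed $k$-element set is
$$\binom{m-k}{k}\Big/\binom mk\le\Bigl(1-\frac km\Bigr)^k\le e^{-k^2/m}=e^{-r}.$$
It follows that $1\le2^qe^{-r}<1$, a contradiction. □

By Claims 7–9, $q_{\mathbf M}(L_j)\ge q$ for some $j$. A grammar for $L_j$ can be computed from $n$ and $j\le2^{3n}$. This proves (a). □

Jain and Kinber observe in their conclusion that finitely many *proper* subset queries suffice to learn all r.e. languages, and likewise finitely many proper superset queries. Each such yes/no query can be replaced by one inclusion query and one equivalence query. By part (b), a computable learner of either kind needs at least $2^{s-O(\log s)}$ queries on some $L$ with $K(L)\le s$.

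## 5. Subset queries for indexed families

The languages in Theorem 6 absorb the set $C$ at no cost in description length. This is possible because they are only required to be enumerable. When membership is uniformly decidable, restricted subset queries alone achieve a linear bound.

**Theorem 10.** *Let $L_0,L_1,\ldots$ be an indexed family, and let $\kappa$ be a length function that is computably approximable from above. There is a computable learner $\mathbf M$ that identifies the family with restricted subset queries and satisfies*
$$q_{\mathbf M}(L_i)\le3\kappa(i)+3\quad\text{for all }i.$$
*In particular, $3K(i)+3\le3\log i+O(\log\log i)$ queries suffice.*

**Proof.** The learner first asks whether $N\subseteq L$, and conjectures $N$ forever if so. Suppose that $L\ne N$. Then one subset query decides any given $\Sigma_1$ statement: ask about the r.e. set that is $N$ if the statement is true and empty otherwise.

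Let $p(i)=2^{-\kappa(i)}$. The learner keeps a grammar for an r.e. set $V$ of indices, and a rational $B>0$. Initially $V=N$ and $B=1$. It repeats the following round.

(\* Invariants: $V$ contains every $i$ with $L_i=L$, and $p(V)\le B$. \*)

1. Use one query to decide the $\Sigma_1$ statement $p(V)>3B/4$. If it is false, replace $B$ by $3B/4$ and end the round.
2. Otherwise, find a finite $U\subseteq V$ and rationals $0\le u(i)\le p(i)$, for $i\in U$, with $u(U)=3B/4$.
3. Define a recursive set $Q$ by recursion on $x$. Writing $Q_{<x}=\{y\in Q\mid y<x\}$, put
$$x\in Q\iff u\bigl(\{i\in U\mid Q_{<x}\cup\{x\}\subseteq L_i\}\bigr)\ge3B/8 .$$
Ask whether $Q\subseteq L$.
4. If the answer is "no", replace $V$ by $\{i\in V\mid Q\not\subseteq L_i\}$.
5. If the answer is "yes", conjecture $Q$ until the data contain some $y\notin Q$. Then replace $V$ by $\{i\in V\mid Q_{<y}\cup\{y\}\subseteq L_i\}$.
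6. Replace $B$ by $5B/8$.

End round.

The new set $V$ is r.e. in both step 4 and step 5, and it retains every index of $L$.

By induction on $x$, the indices $i\in U$ with $Q_{<x}\subseteq L_i$ have $u$-weight at least $3B/8$. Since $U$ is finite, the same holds for the indices with $Q\subseteq L_i$. So step 4 removes $p$-weight at least $3B/8$.

In step 5 we have $y\notin Q$. So the retained indices in $U$ have $u$-weight less than $3B/8$, and again $p$-weight at least $3B/8$ is removed. The invariants are therefore maintained.

A completed round either uses one query and multiplies $B$ by $3/4\le2^{-1/3}$, or uses two queries and multiplies $B$ by $5/8\le2^{-2/3}$. Let $L=L_i$. If the completed rounds have used $t$ queries, then
$$2^{-\kappa(i)}\le B\le2^{-t/3},$$
so $t\le3\kappa(i)$.

Thus some round is never completed. This can happen only by waiting forever in step 5, and then $Q=L$. That round and the initial question account for three more queries. □

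## 6. Subset queries for general learners

In this section $\mathcal L=\{L_0,L_1,\ldots\}$ is an arbitrary countable class. The upper bounds use restricted subset queries. The lower bounds allow subset queries with arbitrary counterexamples.

### 6.1. An upper bound for every class

**Lemma 11.** *Let $U$ be a finite set of indices with positive weights $p$, and let $0<\theta\le p(U)$. There is an intersection $Q$ of some of the $L_i$, $i\in U$, such that*
$$p(\{i\in U\mid Q\subseteq L_i\})\ge\theta,\qquad p(\{i\in U\mid Q\cup\{y\}\subseteq L_i\})<\theta\ \text{ for all }y\notin Q.$$

**Proof.** Among the sets $\bigcap_{i\in U'}L_i$ with $U'\subseteq U$ and $p(U')\ge\theta$, choose one that is maximal under inclusion. □

By a *halving step* on $(U,\theta)$ we mean the following procedure. Ask whether this set $Q$ is a subset of the target. After "no", discard the $i\in U$ with $Q\subseteq L_i$. After "yes", conjecture $Q$ until the data contain some $y\notin Q$, and then discard the $i\in U$ with $Q\cup\{y\}\not\subseteq L_i$.

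No index of the target is ever discarded. If the step never ends, then its conjecture is correct.

**Theorem 12.** *For every length function $\kappa$, some general learner $\mathbf M$ identifies $\mathcal L$ with restricted subset queries and satisfies $q_{\mathbf M}(L_i)\le\kappa(i)+2$ for all $i$. Each queried set is an intersection of finitely many members of $\mathcal L$.*

**Proof.** Let $p(i)=2^{-\kappa(i)}$, and let $V_t$ be the set of indices not discarded before round $t$, with $V_0=N$. In round $t$, choose $n_t$ so that $\sum_{i>n_t}p(i)\le4^{-t}$ and $U=\{i\in V_t\mid i\le n_t\}$ is nonempty. Perform a halving step on $(U,p(U)/2)$.

If the step ends, it discards weight at least $p(U)/2$. Therefore
$$p(V_{t+1})\le\tfrac12p(V_t)+\tfrac12\,4^{-t}.$$
By induction, $2^tp(V_t)\le1+\sum_{j<t}2^{-j}<3$. If round $t$ starts on the target $L_i$, then $2^{t-\kappa(i)}<3$, so $t\le\kappa(i)+1$. Hence one of the first $\kappa(i)+2$ steps never ends. □

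This learner is computable if the $L_i$ form an indexed family, $\kappa$ and suitable tail bounds are computable, and inclusion between finite intersections of the $L_i$ is decidable.

Taking $L_i=W_i$ and $\kappa=K$ gives a general learner for all r.e. languages with at most $K(L)+2$ restricted subset queries, all about r.e. sets. So the computability of $\mathbf M$ is essential in Theorem 6.

### 6.2. Classes that need logarithmically many queries

The next definition relativizes Angluin's tell-tales [1] to a known subset of the target.

**Definition 13.** (a) A set $Y\subseteq L$ *secures* $L\in\mathcal L$ if there is a finite $F\subseteq L$ such that no $L'\in\mathcal L$ satisfies $Y\cup F\subseteq L'\subset L$.

(b) A *ladder* of length $r$ is a chain $A_1\subseteq\cdots\subseteq A_r$ in $\mathcal L$ such that, with $A_0=\emptyset$, no $A_j$ is secured by $A_{j-1}$.

If $Y$ secures $L$, then so does every larger subset of $L$. Each language secures itself, so ladders are strictly increasing.

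**Lemma 14.** *Let a general learner $\mathbf M$ identify $\mathcal L$ using subset queries with arbitrary counterexamples. Let $A_1,\ldots,A_r$ be a ladder, and suppose that each $q_j=q_{\mathbf M}(A_j)$ is finite. Then*
$$\max_jq_j\ge\log(r+1)\qquad\text{and}\qquad\sum_{j=1}^{r-1}2^{-\max(q_j,q_{j+1})}\le1 .$$

**Proof.** Call a history *open for* $[a,b]$ if it is correct for each of $A_a,\ldots,A_b$, and all sets answered "yes" lie in $A_{a-1}$. We prove the following by induction on $b-a$: if a history with at least $t$ queries is open for $[a,b]$, then there is a binary search tree on the keys $a,\ldots,b$ in which each key $j$ has depth at most $q_j-t$. Here the root has depth 1.

Since $A_{a-1}$ does not secure $A_a$, Lemma 4(a) shows that some extension by data from $A_a$ produces a further query $Q$. If $Q\not\subseteq A_b$, answer "no" with a counterexample from $Q-A_b$. The history remains open for $[a,b]$, so we can repeat. Because $q_a$ is finite, we eventually obtain a query $Q\subseteq A_b$.

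Let $s\in[a,b]$ be least with $Q\subseteq A_s$. Then $q_s\ge t+1$, and we make $s$ the root. If $s<b$, the answer "yes" gives a history open for $[s+1,b]$. If $s>a$, the answer "no" with a counterexample from $Q-A_{s-1}$ gives a history open for $[a,s-1]$. Both histories have at least $t+1$ queries, so the induction hypothesis supplies the subtrees.

Starting from the empty history, we obtain a tree on $1,\ldots,r$ in which $j$ has depth at most $q_j$. A tree of depth $d$ has at most $2^d-1$ keys, which gives the first inequality. The empty subtree between the keys $j$ and $j+1$ hangs from one of these two keys. It is therefore at most $\max(q_j,q_{j+1})$ edges from the root. Kraft's inequality for the empty subtrees gives the second inequality. □

As in unbounded search [4], a convergence condition now determines the attainable bounds.

**Corollary 15.** *For a nondecreasing $\kappa:N\to N$, the following are equivalent.*

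*(i) Every sequence of languages $L_0,L_1,\ldots$ is identified by a general learner with at most $\kappa(i)+O(1)$ restricted subset queries on $L_i$.*

*(ii) $\sum_i2^{-\kappa(i)}<\infty$.*

**Proof.** If (ii) holds, then $\kappa+c$ is a length function for some $c$, and Theorem 12 applies.

Conversely, let $L_{2j}=\mathrm{CYL}_0\cup\cdots\cup\mathrm{CYL}_j$, and let the odd indices list all languages $L_{2j}-\{x\}$. Every initial segment of $L_0,L_2,L_4,\ldots$ is a ladder. If $\kappa(i)+c$ queries suffice, then Lemma 14 gives $\sum_{j\ge1}2^{-\kappa(2j)-c}\le1$. Since $\kappa$ is nondecreasing, (ii) follows. □

We turn to individual classes. Let $c_{\mathcal L}(m)$ be the least $c$ with the following property: for every $V\subseteq\mathcal L$ with at most $m$ members, some general learner identifies *all of* $\mathcal L$ with restricted subset queries, and asks at most $c$ queries on each member of $V$.

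**Theorem 16.** *Let $\mathcal L$ be a countable class.*

*(a) Suppose that no ladder in $\mathcal L$ is longer than $h$. Then $c_{\mathcal L}(m)\le h$ for all $m$. Moreover, for every enumeration of $\mathcal L$ and every unbounded nondecreasing $f:N\to N$, some general learner identifies $\mathcal L$ with at most $h+f(i)$ restricted subset queries on $L_i$.*

*(b) Suppose that $\mathcal L$ has arbitrarily long ladders. Then $c_{\mathcal L}(m)=\lceil\log(m+1)\rceil$ for all $m$. Moreover, under some enumeration of $\mathcal L$, every general learner $\mathbf M$ that identifies $\mathcal L$ by subset queries, even with arbitrary counterexamples, has $\max_{j\le i}q_{\mathbf M}(L_j)\ge\log i-1$ for infinitely many $i$.*

**Proof.** (a) Whenever $Y$ secures $L$, fix a finite set $F(Y,L)$ as in Definition 13. For a finite $V\subseteq\mathcal L$, the *phase for* $V$ starts with $Y=\emptyset$. On each input, with $D$ the set of data seen so far, it proceeds as follows.

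1. If no member of $V$ contains $Y\cup D$, end the phase. Otherwise let $Q$ be the intersection of the members that do.
2. If some $A\in\mathcal L$ with $Y\cup D\subseteq A\subseteq Q$ is not secured by $Y$, ask whether $Q\subseteq L$. After "no", end the phase. After "yes", set $Y=Q$.
3. Conjecture the first $L_i$, if there is one, that is secured by $Y$ and satisfies $F(Y,L_i)\subseteq D\subseteq L_i$.

Let $Q_1,Q_2,\ldots$ be the sets queried in one phase, and let $A_1,A_2,\ldots$ be corresponding witnesses from step 2. The empty set does not secure $A_1$. Also $A_j\subseteq Q_j\subseteq A_{j+1}$, and $Q_j$ does not secure $A_{j+1}$. So the witnesses form a ladder, and the phase uses at most $h$ queries.

If $L\in V$, then always $Y\cup D\subseteq Q\subseteq L$, so the phase never ends.

Now consider any target $L\in\mathcal L$ on which the phase never ends. Eventually $Y$ is constant, with $Y\subseteq L$, and the members of $V$ that contain $Y\cup D$ are exactly those that contain $L$. From then on $Y\cup D\subseteq L\subseteq Q$. Since the queries stop, $Y$ secures $L$. Thus $L$ eventually qualifies in step 3.

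A language that does not contain $L$ is eventually excluded by the data. A language $L_i\supset L$ that is secured by $Y$ has $F(Y,L_i)\not\subseteq L$, so it never qualifies. Hence the conjectures converge to $L$.

To obtain $c_{\mathcal L}(m)\le h$, run the phase for $V$. If it ends, switch to a learner from Theorem 12.

For the second assertion, choose $m_0<m_1<\cdots$ such that $f(i)\ge h(t+1)$ whenever $i>m_t$. Run the phases for $\{L_0,\ldots,L_{m_t}\}$, for $t=0,1,\ldots$, in turn. If $t$ is least with $i\le m_t$, then the target $L_i$ costs at most $h(t+1)\le h+f(i)$ queries.

(b) Let $d=\lceil\log(m+1)\rceil$. Lemma 14, applied to a ladder of length $m$, gives $c_{\mathcal L}(m)\ge d$.

For the upper bound, let $U$ contain one index, of weight 1, for each member of $V$. For $e=d,d-1,\ldots,1$, perform a halving step on $(U,2^{e-1})$ if $U$ currently has at least $2^{e-1}$ elements. Before stage $e$ the set $U$ has fewer than $2^e$ elements, and afterwards it has fewer than $2^{e-1}$. So a target in $V$ is identified within $d$ queries. If all stages end, then the target is not in $V$, and we switch to a learner from Theorem 12.

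Finally, build an enumeration in stages. When $i_0$ languages have been listed, append the unlisted members of a ladder of length $r>i_0$. Then append the first member of $\mathcal L$, in some fixed ordering, that is still missing. All members of that ladder have index at most $2r$. By Lemma 14, one of them costs at least $\log(r+1)>\log(2r)-1$ queries. □

For example, the class $\{N-\bigcup_{i\in A}\mathrm{CYL}_i\mid \mathrm{card}(A)\le2\}$ cannot be learned with any fixed number of restricted subset queries [14, Theorem 36]. Its chains have at most three members. So a general learner can make the number of queries grow as slowly as desired.

## 7. Regular and context-free languages

The last lower bound applies to all types of queries and counterexamples together. It suffices to treat least counterexamples, since they are a permitted choice of arbitrary counterexamples and can also be ignored.

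**Lemma 17.** *Let $X_1,\ldots,X_d$ be pairwise disjoint infinite sets, called blocks. Suppose that a general learner $\mathbf M$ identifies every union of blocks, and every such union with one element removed. It may use subset, superset and equivalence queries with least counterexamples. Then $q_{\mathbf M}(L)\ge d$ for some union of blocks $L$.*

**Proof.** Each block is marked *in* or *out*, or is *free*. Let $L^-$ be the union of the blocks marked in, and let $L^+$ be the union of those not marked out. We build a history with the following invariants after $t$ queries.

(a) At most $t+1$ blocks are marked.

(b) The history is correct for every union of blocks between $L^-$ and $L^+$.

(c) No equivalence query has been answered "yes". Some block $X\subseteq L^-$ is disjoint from all sets whose subset queries were answered "yes".

Initially only $X=X_1$ is marked, and it is in.

Some extension by data from $L^-$ produces another query $Q$. Otherwise, by Lemma 4(a), $\mathbf M$ would fail on $L^--\{x\}$ for some $x\in X$. If $t+1=d$, we are done. If $t+1<d$, then a free block exists, and we answer as follows.

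*Case 1: a subset query.* If $Q\subseteq L^-$, answer "yes", mark a free block in, and let it be the new $X$. Otherwise answer "no" with $x=\min(Q-L^-)$. If $x$ lies in a free block, mark that block out.

*Case 2: a superset query.* If $L^+\subseteq Q$, answer "yes". Otherwise answer "no" with $x=\min(L^+-Q)$. If $x$ lies in a free block, mark that block in.

*Case 3: an equivalence query.* Answer "no" with the least $x$ that lies in $Q\,\Delta\,L^-$ or in a free block. If $x$ lies in a free block, mark that block out if $x\in Q$, and in otherwise.

In each case at most one block is marked. Any counterexample given is the least one for every union of blocks that respects the new marks. So the invariants are maintained. □

Take the residue classes modulo $d$ as blocks. Their unions have $K(L)\le d+O(\log d)$. This proves the optimality statement made after Theorem 5, and the linear lower bounds in the table of Section 1.

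**Theorem 18.** *Fix an alphabet with $k\ge2$ letters.*

*(a) A computable learner identifies all regular languages, using at most $(k-1)n\log n+O(n)$ restricted subset queries on a language accepted by an $n$-state deterministic automaton. All queried sets are regular and can be presented by automata.*

*(b) Every general learner that identifies all regular languages asks at least $(k-1-o(1))\,n\log n$ queries on some language accepted by an $n$-state deterministic automaton. This holds even if it mixes the three types of queries and receives least counterexamples.*

**Proof.** (a) Let $R_n$ be the number of languages whose minimal complete automaton has $n$ states. Each such automaton has $(n-1)!$ distinct labellings that fix the start state. Hence
$$R_n\le\frac{2^nn^{kn}}{(n-1)!}=2^{(k-1)n\log n+O(n)}.$$
List each regular language once, in order of $n$, and assign it the length $n+\lceil\log R_n\rceil$. The languages with $n$ states have total weight at most $2^{-n}$. So this is a computable length function with computable tail bounds. Automata for intersections can be constructed, and inclusion is decidable. Therefore the learner of Theorem 12 is computable.

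(b) We adapt the construction that Ishigami and Tani [13] used for the VC-dimension of automata. For large $n$, put $\ell=\lfloor\log(n/\log n)\rfloor$ and $n'=n-1-2^\ell$. Fix distinct letters $\mathtt a$ and $\mathtt b$. As blocks, take the pairwise disjoint infinite sets
$$\mathtt b^*\mathtt a^i\,c\,\mathtt a^j,\qquad1\le i\le n',\quad c\text{ a letter other than }\mathtt a,\quad0\le j<\ell .$$
There are $(k-1)n'\ell=(k-1-o(1))\,n\log n$ blocks.

Every union of blocks is accepted by an $n$-state automaton. The start state loops on $\mathtt b$, and the letter $\mathtt a$ leads from it along a path of $n'$ states. There is also one state for each $J\subseteq\{0,\ldots,\ell-1\}$. It is accepting if $0\in J$, and on $\mathtt a$ it moves to $\{j-1\mid j\in J,\ j\ge1\}$. On a letter $c\ne\mathtt a$, the $i$-th state of the path moves to the set of those $j$ for which the block $(i,c,j)$ is included. All remaining transitions go to the state $\emptyset$.

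Removing one word preserves regularity, so Lemma 17 applies. □

**Corollary 19.** *Fix an alphabet with at least two letters. A computable learner identifies all context-free languages with $O(n\log n)$ restricted subset queries on languages that have a grammar of $n$ symbols. Every learner of this class needs $\Omega(n\log n)$ queries in the worst case, whichever of the queries and counterexamples of Definition 2 it uses.*

**Proof.** Up to renaming nonterminals, there are $2^{O(n\log n)}$ grammars of $n$ symbols. They give an indexed family with a computable length function of order $n\log n$, so Theorem 10 applies. An $n$-state automaton yields a grammar of $O(n)$ symbols, so Theorem 18(b) gives the lower bound. □

The sets queried in Corollary 19 need not be context-free.

## 8. Conclusion

Measured against the length of the target's description, the number of queries behaves in two very different ways. For every indexed family, positive data and linearly many yes/no subset queries suffice. For the regular languages, stronger queries and counterexamples do not even improve the leading constant. For the class of all r.e. languages, a computable learner needs linearly many queries with counterexamples and exponentially many without them.

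Two constants remain undetermined. When restricted subset and superset queries are both available, we have placed the cost of the r.e. languages only between $2^{s/3-O(\log s)}$ and $2^{s+1}$. We also do not know whether the factor 3 in Theorem 10 can be lowered to $1+o(1)$, which would match general learners. Our bounds count queries only, and make no claim about running time or about the difficulty of the teacher's task.
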